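# Convergence with High Probability Is Undecidable for Sample-Average Action Value Learning in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study three tabular reinforcement learning algorithms for partially observable Markov decision processes: Q-learning, Sarsa(1), and the Monte Carlo algorithm of Perkins, which was conjectured always to converge to a locally optimal policy. Each starts from a zero table and averages its update targets. The first two explore ε-greedily for a fixed rational ε in (0, 1/2), and the third follows the schedule of Perkins's experiments. We show that each can be made to simulate an arbitrary counter machine. Consequently, for any fixed δ in (0, 1/2), no procedure can distinguish problems on which the policy converges with probability at least 1 − δ from problems on which it converges with probability at most δ. No computable function bounds the time to convergence. These results hold on finite, acyclic, undiscounted problems that differ only in their reward distributions.

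## 1 Introduction

Action-value methods are often applied to partially observable Markov decision processes (POMDPs), where their usual guarantees fail. Gordon [8] and Perkins [15] gave small problems on which Q-learning or Sarsa(λ) changes policy forever. In Perkins's examples, no policy is greedy for its own action values. He removed this obstacle with a new definition of action value, under which the self-greedy policies are exactly the locally optimal ones. He conjectured that the resulting algorithm always converges, and asked for conditions that guarantee this.

Later work has produced sufficient conditions for related algorithms. These include special comparison schedules [16], smooth policy improvement [17], fixed exploration policies [9], and, in the Markov case, balanced updates [13]. It has also produced more examples of oscillation and suboptimal limits [5, 7, 14]. These results leave open whether one can tell, from a description of the POMDP, if learning is likely to converge.

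We show that one cannot, for Q-learning, Sarsa(1), or Perkins's algorithm, with sample averages and the exploration rules of Section 2. The last case is the hardest. All of Perkins's action values derive from one objective, so with exact values, single changes of action climb to a local optimum in finitely many steps. Our main observation is that sampling the greedy action more often can push the policy downhill at a prescribed place. This drives a clock. The clock in turn drives a computation whose unbounded memory lies in the delays between changes of action.

Undecidability is known for systems with piecewise constant derivatives [2], for constrained random walks [6], and for reachability under replicator dynamics [1]. Online gradient descent can simulate space-bounded computation [4]. In our setting the algorithm is fixed and stochastic, its initial table is zero, and only the environment can be designed. The result also differs from the undecidability of infinite-horizon planning [11], since our POMDPs have a fixed size and horizon.

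We borrow three ideas. Counter machines are written as sign-dependent walks, as in [6]. Numbers are stored as delays, as in spiking networks [10]. Unequal update rates are known to sustain inferior actions [3, 14, 18].

## 2 POMDPs and Learning Algorithms

We consider finite episodic POMDPs with rational data and no discounting. A reactive policy $\pi$ assigns an action to each observation, and $V^\pi$ is its expected return. We write $\pi\leftarrow(o,a)$ for $\pi$ with the action at $o$ replaced by $a$.

Each learner keeps a table $Q$, initially zero, and a greedy policy $\pi$, initially action 0 everywhere. A greedy action is replaced only when another action has strictly greater value. The $j$th update of an entry uses learning rate $1/j$, so an entry is the average of its targets. We say the policy *converges* if it is eventually constant.

**Perkins's algorithm** [15, Algorithm 1 with the schedule of Section 6] keeps a set $\Gamma$ of observations, which is emptied initially and whenever $\pi$ changes.

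- With probability $1/(|\Gamma|+1)$, the episode follows $\pi$. Each observation $o$ that occurs is added to $\Gamma$, and $Q(o,\pi(o))$ is updated.
- Otherwise, $o\in\Gamma$ and $a\ne\pi(o)$ are chosen uniformly and the episode follows $\pi\leftarrow(o,a)$. If $o$ occurs, $Q(o,a)$ is updated. Observations preceding $o$ are added to $\Gamma$.

The target is always the return following the first occurrence of $o$.

**Q-learning** and **Sarsa(1)** take a non-greedy action with a fixed rational probability $\varepsilon\in(0,1/2)$, independently at each step. The Q-learning target is $r+\max_{a'}Q(o',a')$, or $r$ at termination. Our POMDPs for Sarsa(1) never repeat an observation within an episode. Its temporal differences therefore telescope, and its target is the return following the action.

A counter machine has a finite control and finitely many nonnegative counters, which it can increment, decrement, and test for zero. There is a fixed counter machine for which halting on input $n$ is undecidable [12].

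**Theorem 1** *Fix one of the three learners, a counter machine, and $\delta\in(0,1/2)$. There is a computable sequence of acyclic POMDPs $\mathcal P_n$, differing only in their reward distributions, such that on $\mathcal P_n$ the following holds with probability at least $1-\delta$.*

*(a) If the machine halts on $n$, the policy converges, after at least as many changes as the machine takes steps.*

*(b) Otherwise, neither the policy nor the action values converge.*

*For Perkins's algorithm, the limit in (a) is the unique optimal reactive policy, and in (b) the value of the policy does not converge either.*

**Corollary 2** *Fix one of the three learners and $\delta\in(0,1/2)$. No algorithm distinguishes POMDPs with convergence probability at least $1-\delta$ from those with convergence probability at most $\delta$. No computable function of the POMDP bounds the episode of the last policy change, with probability greater than $\delta$, on all POMDPs of the first kind.*

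Proof: Apply Theorem 1 to a machine with undecidable halting problem. A distinguishing algorithm would decide halting. By (a), a bound on the last change would bound the running time of every halting computation, which would also decide halting. ∎

In particular, Perkins's conjecture is false for his experimental schedule. The next three sections prove Theorem 1.

## 3 Cells, Payoffs, and Sampling

We use $K$ observations, called *cells*, each with actions 0 and 1. One cell, the *fuse* $F$, delays the computation until sampling noise is small. The others are *working cells*. Capital letters denote both cells and their greedy actions.

Let $\Phi:\{0,1\}^K\to\mathbb Q$ be any function. For each working cell $i$, let the *baseline* $b_i(\pi)$ be any rational-valued function not depending on $\pi(i)$. Define payoffs

$$u_i(0,\pi)=b_i(\pi),\qquad u_i(1,\pi)=b_i(\pi)+\Phi(\pi\leftarrow(i,1))-\Phi(\pi\leftarrow(i,0)).$$

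We realize these payoffs here for Perkins's algorithm. The Appendices treat the other two learners.

For an action vector $a$, put

$$\Psi(a)=\Phi(a)+C(2-a_F),\qquad e_i(a)=K\,[u_i(a_i,a)+C'-\Psi(a)],\qquad e_F=0.$$

Here $C>2\max|\Phi|$, and $C'$ is large enough that every $e_i\ge0$. Note that $e_i$ does not depend on $a_i$. The hidden state records the kind of episode and the actions taken so far. There are two equally likely kinds.

- A *long* episode picks a cell $i$ uniformly and visits all cells in cyclic order, ending with $i$. It pays $-e_i(a)$ on entering $i$ and $\Psi(a)+e_i(a)$ on leaving it.
- A *short* episode visits only $F$. It pays $\Psi$ at the vector with $F$-coordinate $a_F$ and zeros elsewhere. If $a_F=1$, it adds a *jackpot* $J$ with probability $q$.

Each cell also has an action 2, which ends the episode with reward zero. All targets for actions 0 and 1 are positive, so action 2 never becomes greedy. Its role is to halve the rate at which the other non-greedy action is sampled.

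In a long episode the return following cell $j$ is $\Psi(a)$, plus $e_j(a)$ if $j$ is last. The construction therefore has the following property.

**(A)** Given the past, episode $t$ updates the greedy entry of each working cell with a common probability $\beta_t$, bounded below by a positive constant. It updates the other binary entry with probability $\beta_t/\kappa$ or 0, where $\kappa>1$ is fixed. When $(i,a)$ is updated, its target has mean $u_i(a,\pi)+C'$ and is bounded independently of $q$ and $J$.

Here $\beta_t=1/(2|\Gamma|+2)$ and $\kappa=2$. An episode is *regular* if the second probability is $\beta_t/\kappa$ for every working cell.

We measure *time* $\tau$ by giving episode $t$ duration $\beta_t$. Let $N_{ia}(\tau)$ be the sum, up to time $\tau$, of the conditional probabilities of updating $(i,a)$. Let $D_{ia}(\tau)$ be the same sum weighted by $u_i(a,\pi)$.

**Lemma 3** *There are $c>0$, depending only on $K$ and the learner, and $C_0$, depending also on $\delta$ and the bound on targets, with the following property. Given $T_{\min}$, one can compute $q$ and $J$ such that, with probability at least $1-\delta$:*

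1. *$F=0$ until a finite time $T\ge T_{\min}$, and $F=1$ thereafter.*
2. *In any interval ending at $\tau\ge1$, the episodes with any given greedy policy add to each $N_{ia}$ at least $c$ times their total duration, less $C_0\tau^{0.6}$.*
3. *In any such interval, the irregular time is at most the number of policy changes plus $C_0\tau^{0.6}$.*
4. *For $\tau\ge C_0$, $\;|Q(i,a)-C'-D_{ia}/N_{ia}|\le C_0\tau^{-0.4}$.*

Proof: Apart from jackpots, every target for $(F,1)$ is below every target for $(F,0)$. The first episode updates $(F,0)$. Hence $F=0$ until a jackpot enters $Q(F,1)$. Choose $q$ so that this happens before time $T_{\min}$ with probability at most $\delta/4$.

Until $F$ returns from 1 to 0, each pair of episodes puts a jackpot into $Q(F,1)$ with conditional probability at least $c'q$, for a constant $c'\in(0,1)$. If $F=1$, a short on-policy episode can do this. If $F=0$, use a short on-policy episode followed by a short off-policy episode for $(F,1)$.

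By Hoeffding's inequality we can compute $t_1$ such that, except with probability $\delta/4$, at least $c'qt/4$ jackpots have entered by every episode $t\ge t_1$ up to that return. Let $\Delta$ bound the range of the fuse's targets without jackpots, and take $J>\Delta\max\{t_1,4/(c'q)\}$. Then $Q(F,1)>Q(F,0)$ from the first jackpot onward. This proves (1).

For (2), consider a short on-policy episode followed by a long off-policy episode for $F$ in which $F$ is last. Whatever the past, this pair has probability bounded below, provided $F$ does not change. It fills $\Gamma$ and updates only the fuse. So an episode at policy $\pi$ is followed two episodes later, with probability bounded below, by a regular episode at $\pi$. The single change of $F$ spoils at most two such pairs.

For (3), irregular time is the sum of the conditional probabilities of episodes that are irregular, long, and on-policy. Such an episode fills $\Gamma$, so at most one occurs between consecutive policy changes.

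Now subtract conditional means from these counts, from the update counts, and from the sums of targets. In (2), treat even and odd episodes separately. This gives finitely many martingales with bounded increments. By Azuma's inequality and a union bound, all are bounded by a constant times $t^{0.6}$ for every $t$, except with probability $\delta/2$. Since $t$ and $\tau$ are within a constant factor, (2) and (3) follow. By (2), $N_{ia}=\Theta(\tau)$ for large $\tau$, which gives (4). ∎

The rest of the proof is deterministic and uses only (A) and the conclusions of Lemma 3.

## 4 Construction

**The machine.** We may assume that it empties its counters before halting. Treat the indicators of its control states as further counters. Encode a configuration as $v\in\mathbb Z^{m+1}$, where $v_0=0$, $v_1=1$, and each remaining coordinate is three times a counter, minus one.

The *pattern* $s(v)\in\{0,1\}^{m+1}$ marks the positive coordinates. The computation has the form

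$$v^{k+1}=v^k+d(s(v^k)),\qquad d(s)\in\{-3,0,3\}^{m+1},\quad d_0=d_1=0.$$

There is one halting pattern $s^*$. Set $d=0$ there and on unused patterns. Let $\bar v=\|v^0\|_\infty$.

**The cells.** Besides the fuse, there are $L=30$ *ring cells*, a *pump* $P$, a *halting cell* $H$, and two *layers* $X=(X_0,\dots,X_m)$ and $Y=(Y_0,\dots,Y_m)$. The ring cells will run through the positions

$$z_p=1^p0^{L-p},\qquad z_{L+p}=0^p1^{L-p}\qquad(0\le p<L),$$

with indices modulo $2L$. Two positions differ in exactly one cell only if they are consecutive.

Let $R$ be a large integer, and put

$$M=R^4,\quad B=R^{16},\quad \Lambda=R^{20},\quad \zeta=R^{-123}/\bar v,\quad \eta=\frac1{8(m+1)}.$$

**Payoffs before the fuse switches.** Let $z$ denote the actions of the ring cells, and let $|\cdot|$ count ones. When $F=0$, set

$$\Phi=-R|z|+P/8-\zeta H+\sum_j(\zeta v_j^0-\eta)X_j+\sum_j(\zeta v_j^0/\Lambda-\eta)Y_j .$$

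**Payoffs afterward.** When $F=1$ and $z=z_p$, set

$$\Phi=U_p+w_pP+\eta A_p,$$

where

$$U_p=\begin{cases}p&0\le p\le L,\\ p-2L&L<p<2L,\end{cases}\qquad w_p=\begin{cases}-1/8&p=L-3,\ L-2,\\ -M&p=L-1,\ L,\\ 1/8&\text{otherwise.}\end{cases}$$

The terms $A_p$ vanish except for

$$A_1=|X|+\sum_jY_jg_j(X)-HX_1(1-X_0),\qquad A_2=-|X|,$$

$$A_3=|Y|+\sum_jX_jg_j(Y),\qquad A_4=-|Y|,$$

in which

$$g_j(s)=(\Lambda-\Lambda^{-1})(s_j-s_0)+(\Lambda+\Lambda^{-1})\,s_1(1-s_0)\,d_j(s).$$

Note that $g_0=0$, that $|g_j|\le5\Lambda$, and that $g$ vanishes on the all-zero and all-one patterns.

When $F=1$ and $z$ is not a ring position, set $\Phi=-R-MP$ if $z$ differs from $z_L$ in one cell, and $\Phi=-R$ otherwise.

We make one exception. Let $\pi^*$ be the policy with $z=z_1$, $X=s^*$, $Y=0$, and $P=H=F=1$. Redefine $\Phi(\pi^*)$ to exceed by $R$ the largest other value of $\Phi$ with $F=1$.

All baselines are zero, except that $b_P=-B$ when $F=1$ and $z\in\{z_L,z_{L+1}\}$. The payoffs are bounded independently of the input, so $C$, $C'$ and $C_0$ can be chosen independently of it.

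Informally, the ring climbs $U$ until it reaches $z_L$. There the pump's baseline drops, and whichever pump action is greedy loses value faster. The pump must then spend some time on its inferior action, which carries the ring over the drop in $U$. Each trip around the ring performs two machine steps.

## 5 Analysis

A *cycle* is a trip around the ring, the first beginning at time $T$. Within a cycle, *phase* $p$ begins at the first time $\tau_p$ at which $z=z_p$.

Constants in $O$, $\Omega$, and $\Theta$ depend only on the learner and the machine, and $R$ is chosen large relative to them. Within a cycle we consider times $\tau\le R^{61}\tau_0$, and show that the cycle ends by then. A quantity is *negligible* if it is at most a constant times $\tau_0^{0.6}$. This constant may depend also on $R$ and $\delta$, but not on the input or the cycle. Finally, $T_{\min}$ is a sufficiently large constant multiple of $\bar v^5$.

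For a working cell $i\ne P$, write $D_i=D_{i1}$ and call $u_i(1,\pi)$ its *drift*. Its *depth* is $D_i$ if its action is 1, and $-D_i$ otherwise. Since $D_{i0}=0$, Lemma 3 gives three rules.

- The action is 1 if $D_i>2C_0\tau^{0.6}$ and 0 if $D_i<-2C_0\tau^{0.6}$.
- While the drift has one sign, $D_i$ moves monotonically in that direction. Up to a negligible error, the distance is between $c$ and 1 times the integral of the absolute drift.
- If the drift is also bounded away from zero, all changes of the cell lie in a stretch of negligible length. They produce negligible irregular time.

### The clock

We say the learner is *ready* at $\tau_0$ if $F=1$, $z=z_0$, and the following hold.

**(R1)** Every ring cell has depth at most $3R\tau_0$. Cell 1 has depth at least $cR\tau_0/4$, and cells $2,\dots,L-1$ have depth at least $c\tau_0/4$.

**(R2)** The total time with $P=0$, the total irregular time, $|D_{P0}|$, and $|D_{P1}-N_{P1}/8|$ are each at most $\tau_0/R$.

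Before time $T$ all baselines are zero, and all drifts are constants of magnitude at least $\zeta$. Every working cell therefore settles on its better action within a constant times $\bar v^{2.5}$, which is at most $T^{0.6}$. It follows that the learner is ready at $T$, with $X=Y=0$ and $H=0$.

We first analyze the clock under the following condition, which Lemma 5 will verify.

**(S)** $H=0$; $X=0$ outside phases 1 and 2; and $Y=0$ outside phases 3 and 4.

**Lemma 4** *Suppose the learner is ready at $\tau_0$. As long as (S) holds, the phases occur in order, with $\tau_{p+1}=\Theta(R\tau_p)$ for $p\neq L$ and $\tau_{L+1}=O(R\tau_L)$. In phases 0 through 4, $P=1$, and $z=z_p$ except for a negligible initial stretch. If (S) holds throughout, the learner is ready at the start $\tau_0'$ of the next cycle, and*

$$R^{58}\tau_0\le\tau_0'\le R^{61}\tau_0 .$$

Proof: *Ordinary phases.* Call phase $p$ ordinary if $p\notin\{L,L+1\}$ and, when $p\in\{L-2,L-1\}$, we have $P=0$ throughout.

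Under (S), every $|\eta A_p|$ is at most $1/8$. In an ordinary phase, the moves $z_{p-1}\to z_p$ and $z_p\to z_{p+1}$ therefore each raise $\Phi$ by between $1/2$ and $3/2$. Leaving the ring lowers $\Phi$ by between $R/2$ and $2R$. The only exception is cell 1 in phase $L+2$, where the loss may be as large as $2M$.

Thus the cell that has just switched may switch back and forth for a negligible time, and then gains depth. The *forward* cell, which leads to $z_{p+1}$, loses depth at rate $\Theta(1)$. All other ring cells gain depth at rate $\Omega(R)$.

If the forward cell starts with depth between $cR\tau_p/4$ and $3R\tau_p$, it follows that $\tau_{p+1}=\Theta(R\tau_p)$. The next forward cell has been gaining depth during phase $p$, and satisfies the same bounds at $\tau_{p+1}$. The exceptional gains of cell 1 are accounted for at the end of the proof.

*Preparing the pump.* Before phase $L$, the sum $D_{P0}$ is constant and $N_{P1}/N_{P0}=\Theta(1)$. By (R2) and Lemma 3(4), the sign of $D_{P1}$ determines $P$ unless $|D_{P1}|=O(\tau_0/R)$. Hence $P=1$ until time $\tau_{L-3}$.

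From then on $D_{P1}$ falls at rate $\Omega(1)$. The pump changes only during a stretch of length $O(\tau_0/R)$, and $P=0$ from time $O(\tau_{L-3})$ until phase $L$. It thus settles before phase $L-3$ ends, and phases $L-2$ and $L-1$ are ordinary.

Write $\sigma=\tau_L=\Theta(R^3\tau_{L-3})$. The time with $P=1$ up to $\sigma$ lies between $\tau_{L-3}/2$ and $O(\tau_{L-3})$. The irregular time is $O(\tau_0/R)$, because under (S) the layer cells change only under drift $\pm\eta$. By (A),

$$\kappa N_{P1}(\sigma)-N_{P0}(\sigma)\ \ge\ (\kappa-\kappa^{-1})\,\tau_{L-3}/2-O(\tau_0/R).$$

Also $N_{P0}(\sigma)\ge\sigma-O(\tau_{L-3})\ge\sigma/\kappa$. Therefore

$$\frac1\kappa+\theta\le\frac{N_{P1}(\sigma)}{N_{P0}(\sigma)}\le\kappa,\qquad \theta=\Omega(R^{-3}).\tag{1}$$

*Crossing the drop.* Consider times from $\sigma$ until phase $L+1$ ends or time $R^3\sigma$ is reached. Let $\phi_a=N_{Pa}(\tau)/N_{Pa}(\sigma)$, which is $O(R^3)$.

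We have $|D_{Pa}(\sigma)|\le2MN_{Pa}(\sigma)$. After a negligible initial stretch, both pump payoffs are within $M$ of $-B$. Hence

$$\left|\frac{D_{Pa}}{N_{Pa}}+B-\frac B{\phi_a}\right|\le3M .$$

By Lemma 3(4), $P=a$ implies

$$\phi_a-\phi_{1-a}\le7M\phi_0\phi_1/B=O(R^{-6}).$$

By (1) and (A), the difference $\phi_a-\phi_{1-a}$ can increase only in episodes with $P=a$, and then only by $O(1/\sigma)$. So $|\phi_1-\phi_0|=O(R^{-6})$ throughout.

Take any subinterval, and let $\ell_a$ be the time in it with $P=a$. Over this subinterval $N_{P0}$ grows by at least $\ell_0$, and $N_{P1}$ grows by at most $\ell_1+\ell_0/\kappa$. Comparing the increments of $\phi_0$ and $\phi_1$, and using (1), gives

$$\ell_1\ge\theta\ell_0-O(R^{-6}\sigma).$$

At both $z_L$ and $z_{L+1}$, cell 1 has drift $2L-1-(M+1/8)P$. By Lemma 3(2), its increment is at most $2L(\ell_0+\ell_1)-cM\ell_1$, up to a negligible error. Since $M\theta=\Omega(R)$ and $MR^{-6}=R^{-2}$, we obtain

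$$\text{increment of }D_1\ \le\ -(\ell_0+\ell_1)+\sigma\qquad\text{on every subinterval.}\tag{2}$$

As $D_1(\sigma)\le3R\sigma$, cell 1 switches by a time $\tau_{L+1}=O(R\sigma)$. Applying (2) from that time shows that it has depth at least $\sigma/2$ from $\tau_{L+1}+2\sigma$ onward.

Cell 2 gained depth throughout phases $L-1$ and $L$, so its depth at $\tau_{L+1}$ is $\Theta(R\tau_{L+1})$. In the next $2\sigma$ units of time it loses at most $3\sigma$ and gains at most $4R\sigma$. It then loses depth at rate $\Theta(1)$. The remaining ring cells gain depth at both positions. Hence $\tau_{L+2}=\Theta(R\tau_{L+1})$, which is less than $R^3\sigma$.

*Recovery.* The remaining 28 phases are ordinary whatever the pump does, so $\tau_0'=\Theta(R^{28}\tau_{L+2})$. After a negligible stretch, $D_{P0}$ and $D_{P1}-N_{P1}/8$ are constant and of size $O(B\tau_{L+2})$. Thus $P=1$ from time $O(B\tau_{L+2})=O(R^{-12}\tau_0')$ onward, and later irregular time is negligible. This proves (R2).

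The exceptional drifts of cell 1 contribute at most $2M\tau_{L+3}\le\tau_0'$, so (R1) holds as well. Finally, 59 phases multiply time by $\Theta(R)$, and one multiplies it by a factor between 1 and $O(R)$. ∎

### The computation

Define the *level* of a cell to be $D_i$ if $D_i\ge0$, and $\kappa D_i$ otherwise. This compensates for the slower sampling of a non-greedy action. In regular episodes where $|D_i|$ is not negligible, the level moves at exactly the drift.

The *offsets* of a layer are its levels minus the level of its cell 0. Number cycles from $r=0$. Let $x^{2r}$ be the offsets of $X$ at the start of phase 1 of cycle $r$, and let $x^{2r+1}$ be those of $Y$ at the start of phase 3. Let $x^{-1}$ be the offsets of $Y$ at time $T$. Put

$$\xi^k=\frac{x^k}{\zeta T\Lambda^k}.$$

**Lemma 5** *Condition (S) holds throughout every cycle $r$ with $s(v^{2r})\ne s^*$. In the first cycle with $s(v^{2r})=s^*$, if there is one, the policy settles at $\pi^*$ forever.*

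Proof: We show by induction that

$$|\xi^k_1-1|\le0.1,\qquad\|\xi^k-\xi_1^kv^k\|_\infty\le0.1.\tag{3}$$

We also maintain two facts at the start of cycle $r$. The levels of $X_0$ and $Y_0$ are at most $-R^{-61}\tau_0$. The level of $H$ lies between $-2\zeta T\Lambda^{2r}$ and $-\zeta T\Lambda^{2r-2}/2$.

*Scales.* By Lemma 4, cycle $r$ has $TR^{58r}\le\tau_0\le TR^{61r}$. Since $0.6\cdot61<40$, a negligible quantity in this cycle is at most

$$\chi\,2^{-k}\,\zeta T\Lambda^k\qquad(k=2r,\ 2r+1),\tag{4}$$

where $\chi$ is a constant multiple of $\bar vT^{-0.4}$. Our choice of $T_{\min}$ makes $\chi\bar v$ smaller than any required constant. In the other direction, $\|v^k\|_\infty\le\bar v+3k$, so (3) and the choice of $\zeta$ give

$$\|x^k\|_\infty\le14R^{-83}\tau_0\qquad(k\le2r+2).\tag{5}$$

At time $T$, each level equals $T$ times the initial drift, up to a negligible error. So $\xi^{-1}$ and $\xi^0$ are within $\chi$ of $v^0$, and the induction starts.

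*One step.* Let $k=2r$ and $s(v^k)\ne s^*$. We argue up to the first violation of (S), and find that none occurs.

In phase 1 every $X_j$ has drift $\eta$, so irregular time is negligible and the levels of $X$ rise together. They start at size $O(\tau_1)$, while the phase lasts $\Omega(R\tau_1)$. Thus all of them cross zero. Up to negligible errors, $X_j$ switches $x_j^k/\eta$ earlier than $X_0$.

For $j\ge2$, (3) gives $\xi_j^k\ge\xi_1^k+0.8$ if $v_j^k>0$, and $\xi_j^k\le-0.8$ otherwise. Therefore $X=s(v^k)$ whenever $(X_0,X_1)=(0,1)$. This *reading interval* has length $x_1^k/\eta$, up to a negligible error.

The drift of $Y_j$ is $\eta g_j(X)$. Its integral over the phase is, up to a negligible error,

$$(\Lambda-\Lambda^{-1})\,x_j^k+(\Lambda+\Lambda^{-1})\,x_1^k\,d_j(s(v^k)).\tag{6}$$

By (5), the total movement of $Y_j$ is $O(\Lambda\|x^k\|_\infty)=O(R^{-63}\tau_0)$. Its initial level is below $-R^{-61}\tau_0/2$, so $Y$ remains zero.

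The pattern $s^*$ does not occur, so the drift of $H$ is $-\eta X_1(1-X_0)$. Its level falls by $x_1^k$, up to a negligible error. This preserves its bounds, and by (4), $H$ remains zero.

In phase 2 the levels of $X$ fall together, and the offsets change negligibly. This phase is $\Omega(R)$ times as long as all earlier time. So $X$ returns to zero, and $X_0$ ends at a level below $-\tau_0\le-R^{-61}\tau_0'$.

Phases 3 and 4 do the same for step $k+1$, with the layers exchanged and $H$ unaffected. In the other phases the drifts of $X$, $Y$, and $H$ vanish, apart from a negligible stretch at the start of phase 5.

*Errors do not accumulate.* Let $\mu=\Lambda^{-2}$ and $y^k=\xi^{k+1}-\xi^k$. The receiving layer held $x^{k-1}$ before (6) was added to it. Hence

$$y^k=-\mu y^{k-1}+(1+\mu)\,\xi_1^k\,(v^{k+1}-v^k)+\omega^k,\qquad\|\omega^k\|_\infty\le\chi2^{-k}.$$

Coordinate 1 of $v^k$ is constant. Induction therefore gives $|y_1^k|\le2\chi2^{-k}$, and so $|\xi_1^{k+1}-1|\le5\chi$. It also gives $\|y^k\|_\infty\le4$.

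Now define

$$E^k=\xi^k+\mu\xi^{k-1}-(1+\mu)\,\xi_1^kv^k .$$

The recurrence shows that

$$E^{k+1}-E^k=\omega^k-(1+\mu)\,y_1^k\,v^{k+1}.$$

Summing, and using $\|v^k\|_\infty\le\bar v+3k$, we find $\|E^{k+1}\|_\infty=O(\chi\bar v)$ uniformly in $k$. Finally,

$$\xi^{k+1}-\xi_1^{k+1}v^{k+1}=\frac{E^{k+1}+\mu y^k}{1+\mu},$$

which has norm at most $0.1$. This proves (3) for $k+1$.

*Halting.* Suppose $k=2r$ and $s(v^k)=s^*$, and write $\nu=\zeta T\Lambda^k$. The preceding analysis applies until $H$ changes. During the reading interval, which would last at least $7\nu$, the policy is $\pi^*\leftarrow(H,0)$. There the drift of $H$ is a constant that is at least $R$.

By the bounds on its level, $H$ first switches at a time $\tau'$ between $c_1\nu$ and $\nu$ after the interval opens. Here $c_1>0$ may depend on $R$. At $\tau'$, every layer cell has depth at least a constant times $\nu$. So does every ring cell, since $\tau'=O(\tau_1)$ and the forward cell began the phase with depth $\Omega(R\tau_1)$. By (4), none of these cells changes during the negligible time in which $H$ settles at 1. Neither does the pump.

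The policy is now $\pi^*$, where every working cell's payoffs favor its current action by at least $R$. All depths then grow linearly in time. By (4), and because

$$\tau^{0.6}\le(\tau')^{0.6}+(\tau')^{-0.4}(\tau-\tau'),$$

they stay above the error bounds of Lemma 3 forever. For the pump, $D_{P1}$ grows linearly and $D_{P0}$ is constant. No cell changes again. ∎

Proof of Theorem 1: The constants $R$, $c$, and $C_0$ do not depend on $n$. The payoffs, $T_{\min}$, $q$, and $J$ are computable from $n$, and they affect only rewards.

If the machine halts, Lemma 5 gives convergence to $\pi^*$. Each simulated step changes the policy at least once. If the machine does not halt, Lemmas 4 and 5 give infinitely many cycles. For ring cell 1, the difference $Q(1,1)-Q(1,0)$ is $-\Omega(R)$ at each $\tau_0$ and $+\Omega(R)$ at each $\tau_L$. So neither the policy nor the table converges.

For Perkins's algorithm, $V^\pi$ equals $\Phi(\pi)/2$ plus a constant on binary policies with $F=1$. Since $\Phi=1/8$ at each $\tau_0$ and $\Phi=L$ at each $\tau_L$, the value does not converge in case (b). Policies with $F=0$ are worse than $\pi^*$ because $qJ>4\Delta$. Policies using action 2 are worse because their long episodes return at most zero. Thus $\pi^*$ is the unique optimal reactive policy. ∎

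## 6 Conclusion

Three sample-average action-value algorithms can simulate any counter machine on an acyclic POMDP whose size depends only on the machine. For these algorithms, no terminating test separates likely convergence from likely failure. This remains true under Perkins's definition of action value, although its self-greedy policies are exactly the local optima. Our observations are functions of the state, so the results also apply to Markov decision processes with state aggregation.

We have not shown that convergence with probability exactly one is undecidable. Our rewards are very large and carefully matched, so the theorem says nothing about typical problems. For Q-learning and Sarsa(1), we make no claim about the values of the policies visited. The proof also does not cover other learning rates, Boltzmann exploration, or Sarsa(λ) with λ < 1.

## Appendix A: Realizing the Payoffs for Q-Learning

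With ε-greedy exploration, the environment sees a noisy copy of the policy. For a function $h$ on $\{0,1\}^K$, let

$$\mathcal T_jh(a)=(1-\varepsilon)\,h(a)+\varepsilon\,h(a\leftarrow(j,1-a_j)).$$

These operators commute. They are invertible over the rationals, since their eigenvalues are 1 and $1-2\varepsilon$. Let $\mathcal T$ be their product, and let $\mathcal T_{-i}$ be the product over $j\ne i$. Regard $u_i$ as the function $a\mapsto u_i(a_i,a)$.

Use the long and short episodes of Section 3, without action 2 and with new rewards. The fuse pays $-a_F$ whenever it is visited, plus the jackpot in short episodes. A working cell $i$ pays zero unless it is last, in which case it pays

$$\varepsilon^{1-K}S\,(\mathcal T_{-i}^{-1}u_i)(a),\qquad S=1+\varepsilon+\dots+\varepsilon^{K-1}.$$

Between consecutive cells, insert a *gate* observation. Its action 0 ends the episode with reward zero. Its action 1 continues, at a cost larger than the absolute value of every cell reward, including the jackpot. By induction, action 0 stays greedy at the gate and the gate's maximal value is always zero. Each cell's target is therefore its immediate reward.

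A long episode reaches a given cell with probability $S/K$, and reaches it as the last cell with probability $\varepsilon^{K-1}/K$. The choices at the gates are independent of the choices at the cells. So the mean target for $(i,a)$ is $u_i(a,\pi)$. Property (A) holds with $C'=0$, $\beta_t=(1-\varepsilon)S/(2K)$, and $\kappa=(1-\varepsilon)/\varepsilon$.

Every episode is regular, so parts (2) and (3) of Lemma 3 are immediate. The fuse stays at 0 until the first jackpot, and each episode yields a jackpot with probability at least $\varepsilon q/2$. Parts (1) and (4) follow as before.

## Appendix B: Realizing the Payoffs for Sarsa(1)

Use the episodes and reward placement of Section 3, without action 2, and with

$$\Psi=(1-2\varepsilon)\,\mathcal T^{-1}\Phi+C(1-2a_F),\qquad e_i=K\,\mathcal T_{-i}^{-1}(u_i-\mathcal T_{-i}\Psi),\qquad e_F=0.$$

Take $C$ large enough that $\Psi>0$ when $a_F=0$ and $\Psi<0$ when $a_F=1$.

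Let $\partial_i$ denote the difference between $a_i=1$ and $a_i=0$. Since $\partial_i\mathcal T_i=(1-2\varepsilon)\partial_i$, every working cell satisfies

$$\partial_i\mathcal T_{-i}\Psi=\partial_i\Phi=\partial_iu_i .$$

Thus $e_i$ does not depend on $a_i$, and $-e_i$ can be paid before cell $i$ acts. The mean target at cell $i$ is $\mathcal T_{-i}(\Psi+e_i/K)=u_i$.

Property (A) holds with $C'=0$, $\beta_t=(1-\varepsilon)/2$, and $\kappa=(1-\varepsilon)/\varepsilon$. Every episode is regular, and the signs of $\Psi$ keep the fuse at 0 until the first jackpot. Lemma 3 follows as in Appendix A.
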